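\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\Var}{\operatorname{Var}}

\title{Minimax rates for Meta-ANOVA:\\ Scoring and screening interactions with a black-box model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To interpret a prediction model, one has to know which input features act together. Meta-ANOVA decides this with an importance score built from mixed partial derivatives. Suppose that a black-box model in $p$ features has squared sup-norm risk $\psi$ and that the true function has $p+1$ bounded derivatives. The known bound on the mean squared error for a score of order $k$ is then $\psi^{1/2^{k+1}}$. We determine the minimax rate. With no condition on the input distribution it is $\psi^{1-k/(p+1)}$. Our main theorem treats input densities that are bounded above and below. It gives the rate, with no logarithmic gap, for every smoothness of the marginal density, every $L^q$ guarantee on the black-box model with $2\le q\le\infty$, and every number of available responses. The black-box model may depend on the data arbitrarily. For smooth densities and $2k\le p+1$, the score can be estimated at the rate $\psi$ of the black-box model itself. Using the black-box model and the responses together can be polynomially better than using either alone. We also find the smallest score that screening can detect.
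\end{abstract}

\section{Introduction}

Ensembles and neural networks predict well, but they do not display how their inputs combine. The functional ANOVA model does, because it is a sum of main effects and interactions. Its difficulty is that there are $\binom pk$ candidate interactions of order $k$, so most candidates must be discarded before the model is fitted.

Meta-ANOVA, proposed by Choi, Park, Park, Kim and Kim \cite{meta}, discards them with the help of a black-box model $f$ that estimates the true function $f_0$ on $[0,1]^p$. Let $D_\bj$ differentiate once in each feature of a set $\bj$. The importance score of $\bj$ is
\begin{equation}\label{eq:score}
I(\bj)=\E_{X'_\bj\sim\PP_\bj}\Big[\Var_{X'_{\bj^c}\sim\PP_{\bj^c}}\big\{D_\bj f_0(X'_\bj,X'_{\bj^c})\big\}\Big],
\end{equation}
where $\PP_\bj$ and $\PP_{\bj^c}$ are marginals of the input distribution. When the inputs have full support, the score is zero exactly if no interaction strictly containing $\bj$ is needed \cite[Theorem 3.1]{meta}.

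The consistency of the method rests on \cite[Theorem 3.6]{meta}. That theorem assumes that $f_0$ has $p+1$ bounded derivatives and that $\E\|f-f_0\|_\infty^2=O(\psi)$, and it gives an estimator with
\begin{equation}\label{eq:old}
\E|\hat I(\bj)-I(\bj)|^2=O\big(\psi^{1/2^{k+1}}\big),\qquad k=|\bj|.
\end{equation}
The exponent is halved at each order. The authors point out that their derivative estimator is not optimal. A better derivative estimator is only part of the answer, however, because the score can be much easier to estimate than the derivative inside it.

We prove the following for a true function of H\"older smoothness $\beta$. The setting of \cite{meta} is $\beta=p+1$.
\begin{itemize}
\item For arbitrary input distributions, the minimax mean squared error is of order $\psi^{1-k/\beta}$ (Theorem \ref{thm:all}).
\item Suppose that $\beta\ge p$, that the input density is bounded above and below, and that the density of $X_\bj$ has smoothness $\gamma\ge0$. Suppose also that $\E\|f-f_0\|_q^2\le\psi$ and that $N\ge0$ responses are available. Our main result (Theorem \ref{thm:main}) is that the minimax mean squared error is of order
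\[
\min\Big\{\psi^{\frac{\beta}{\beta+k/q}},N^{-\frac{2\beta}{2\beta+k}}\Big\}
+\min\Big\{\psi,N^{-\frac{4\beta}{4\beta+p}}\Big\}^{\frac{2(\beta-k)}{\beta}}
+\min\big\{\psi,N^{-1}\big\}^{\frac{\beta-k+\gamma}{\beta}}.
\]
\item In both settings we give thresholds with which screening recovers exactly the sets of positive score. The required signal strength is optimal (Theorem \ref{thm:screen}).
\end{itemize}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:method} contains the estimators and the theorems, Section \ref{sec:compare} compares the rates, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Related works}\label{sec:related}

\subsection{Interaction detection}

Squared mixed derivatives were used to define interactions in \cite{fp}. In sensitivity analysis they bound variance-based interaction indices \cite{roustant}. Recent methods select interactions by distilling a foundation model \cite{jia}, by replication across independently trained models \cite{gaosun}, or during the training of a sparse network, for which \cite{scan} proves selection consistency. These works concern other statistics. We know of no earlier minimax result for \eqref{eq:score}.

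\subsection{Derivatives and quadratic functionals}

The loss of a fraction $k/\beta$ of the exponent when a perturbed function is differentiated $k$ times is classical \cite{stechkin,stone}. The upper bound in Theorem \ref{thm:all} applies this idea through Richardson extrapolation, and we regard it as the benchmark for Theorem \ref{thm:main}.

Integrated squared derivatives are studied in \cite{br,fan,bm}, in regression in \cite{hf}, and for densities with a non-smooth boundary in \cite{cheng}. The associated tests are studied in \cite{is,cd,lll}. From this literature we take the expansion around a pilot estimator, the random-sign lower bound, and the rate $N^{-8(\beta-k)/(4\beta+p)}$. Undersmoothed fits on separate subsamples are used in \cite{nr}, and integration by parts is the standard device for average derivatives \cite{pss}. Chen and Gao \cite{cg} show that $N^{-2\beta/(2\beta+m)}$ is the optimal squared rate for integrals over a submanifold of codimension $m$. Such integrals arise here as boundary terms, although the score is an integral over the whole cube.

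\subsection{Minimax theory with black-box models}

Lower bounds for functionals given a pilot of known accuracy were developed in \cite{bkw}. They were combined with smoothness conditions for treatment effects in \cite{bonvini}. For regression and inference assisted by a black-box predictor, see \cite{lizhang,zhou,kania}. Our formulation follows this line of work. The new difficulty is that the boundary, the quadratic remainder and the roughness of the input density each call for their own resolution, and for their own choice between the black-box model and the responses.

\section{Proposed method}\label{sec:method}

Section \ref{sec:model} fixes the model. Sections \ref{sec:all} and \ref{sec:density} treat estimation of the score, and Section \ref{sec:screen} treats screening.

\subsection{Importance score and statistical model}\label{sec:model}

Let $\mathcal X=[0,1]^p$ and fix $\bj\subset\{1,\dots,p\}$ with $1\le k=|\bj|\le p-1$. We write $x=(s,t)$ with $s=x_\bj$ and $t=x_{\bj^c}$, and we put $D=D_\bj$, $\mu=\PP_\bj$ and $\nu=\PP_{\bj^c}$. Define the symmetric bilinear form
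\[
B_{\mu,\nu}(g,e)=\int \operatorname{Cov}_{\nu}\{Dg(s,\cdot),De(s,\cdot)\}\,d\mu(s),
\]
so that $I=I(\bj)=B_{\mu,\nu}(f_0,f_0)$.

The norm $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\|\cdot\|_\infty$ is the supremum norm. For $r>0$ and $\ell=\lceil r\rceil-1$, let $\|g\|_{C^r}$ be the maximum of the sup-norms of the derivatives of order at most $\ell$ and the $(r-\ell)$-H\"older constants of those of order $\ell$. We set $\|g\|_{C^0}=\|g\|_\infty$, with no continuity required. Throughout,
\[
f_0\in\HH=\{g:\|g\|_{C^\beta}\le L\},\qquad \alpha:=\beta-k>0.
\]
In particular $0\le I\le L^2$.

Let $(X^i,Y^i)$, $i\le n$, be i.i.d.\ with $n\ge3$. We assume that $\E[e^{\lambda(Y-f_0(X))}\mid X]\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. An estimator may use all $n$ inputs, the first $N$ responses, where $0\le N\le n$, and the whole function $f$. Meta-ANOVA corresponds to $N=0$. The black-box model is a random function whose joint law with the data is restricted only by
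\begin{equation}\label{eq:bb}
\E\|f-f_0\|_q^2\le\psi,\qquad 1/n\le\psi\le1,\quad 2\le q\le\infty.
\end{equation}
It may therefore have been trained on the same data. Fix $L,\sigma>0$ and $M>1$. We consider two classes of such models.
\begin{itemize}
\item $\MM_{\rm all}$: $q=\infty$, and the input distribution is arbitrary.
\item $\MM_{\gamma,q}$: the input density takes values in $[1/M,M]$, and the density $w$ of $\mu$ satisfies $\|w\|_{C^\gamma}\le M$.
\end{itemize}
The input distribution is unknown, and $\hat\mu,\hat\nu$ are the empirical marginals. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $p,\beta,\gamma,q,L,M,\sigma$. Negative powers of $N=0$ are read as $\infty$. We put $\epsilon=\psi^{1/2}$.

\subsection{Estimation for arbitrary input distributions}\label{sec:all}

Let $\varsigma_j=1$ if $x_j\le1/2$ and $\varsigma_j=-1$ otherwise, and let $\mathbf e_j$ be the $j$th unit vector. With $R=\lceil\alpha\rceil$ and $h=\epsilon^{1/\beta}/(2R)$, define
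\[
\Delta_hf(x)=\frac{\sum_{\mathbf a\subset\bj}(-1)^{k-|\mathbf a|}f\big(x+h\sum_{j\in\mathbf a}\varsigma_j\mathbf e_j\big)}{h^k\prod_{j\in\bj}\varsigma_j},
\qquad
\widehat Df=\sum_{r=1}^R(-1)^{r+1}\binom Rr\Delta_{rh}f .
\]
All evaluation points lie in $\mathcal X$. Let $\hat I_{\rm fd}=\min\{L^2,\int\Var_{\hat\nu}\{\widehat Df(s,\cdot)\}\,d\hat\mu(s)\}$. The next theorem is proved in Section \ref{pf:all}.

\begin{theorem}\label{thm:all}
For every $\beta>k$ and $0\le N\le n$,
\[
\inf_{\hat I}\sup_{\MM_{\rm all}}\E|\hat I-I(\bj)|^2\asymp\psi^{1-k/\beta},
\]
and $\hat I_{\rm fd}$ attains this rate.
\end{theorem}

For $\beta=p+1$ the exponent is at least $2/(k+2)$. Hence \eqref{eq:old} is improved at every order.

\subsection{Estimation when the inputs have a density}\label{sec:density}

The lower bound in Theorem \ref{thm:all} uses a highly concentrated input distribution. For a regular input distribution, errors in the derivative partly cancel in \eqref{eq:score}. Our main theorem, proved in Sections \ref{pf:upper} and \ref{pf:lower}, measures this effect.

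\begin{theorem}\label{thm:main}
Let $\beta\ge p$, $\gamma\ge0$, $2\le q\le\infty$ and $0\le N\le n$. Define $r_1,r_2,r_3>0$ by
\[
r_1^2=\min\Big\{\psi^{\frac{\beta}{\beta+k/q}},N^{-\frac{2\beta}{2\beta+k}}\Big\},\quad
r_2^2=\min\Big\{\psi,N^{-\frac{4\beta}{4\beta+p}}\Big\}^{\frac{2\alpha}{\beta}},\quad
r_3^2=\min\big\{\psi,N^{-1}\big\}^{\frac{\alpha+\gamma}{\beta}}.
\]
Then
\[
\inf_{\hat I}\sup_{\MM_{\gamma,q}}\E|\hat I-I(\bj)|^2\asymp r_1^2+r_2^2+r_3^2 .
\]
\end{theorem}

\begin{remark}
The term $r_1$ comes from the corners of the cube $[0,1]^k$, the term $r_2$ from the quadratic remainder, and $r_3$ from the roughness of $w$. Because of $r_1$, the rate $1/n$ is impossible unless $q=\infty$ and $\psi\asymp1/n$, however large $\beta$ and $\gamma$ are.
\end{remark}

We now construct the estimator. All nearest points below are taken in compact sets and are selected measurably. Let $\tilde f$ be a point of $\HH$ nearest to $f$ in $\|\cdot\|_q$. If $N<6$ or $\psi\le1/N$, we use the plug-in estimator
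\[
\hat I_{\rm pl}=B_{\hat\mu,\hat\nu}(\tilde f,\tilde f).
\]
Otherwise we put
\[
b=N^{-1/(2\beta)},\qquad \rho_*=b^{1/2},\qquad h_*=N^{-2/(4\beta+p)},\qquad \kappa=\min(\alpha,k),
\]
so that $b\le h_*\le\rho_*$, and we carry out Steps 1--3 below.

\paragraph{Smoothing operators.}
Let $\varpi\in C_c^\infty(0,1)$ be a probability density with orthonormal polynomials $p_0,p_1,\dots$. For $0<h\le1$ and $x\in[0,1]$, define
\[
A_hg(x)=\int_0^1\Gamma(x,z)\,g\big(x+h(z-x)\big)\,dz,\qquad
\Gamma(x,z)=\varpi(z)\sum_{i\le\lceil\beta+\gamma\rceil}p_i(x)p_i(z).
\]
On $\mathcal X$, the symbol $A_h$ denotes this operator applied in every coordinate, and $A_{h,\bj}$ denotes it applied in the coordinates of $\bj$ only. With the adjoint taken in $L^2([0,1]^k)$, define $S_h$ by
\begin{equation}\label{eq:S}
1-S_h=(1-A_{h,\bj})^*(1-A_{h,\bj}).
\end{equation}

\paragraph{Step 1: Preliminary estimates.}
Let $d_\alpha(\lambda,\lambda')=\sup\{|\int G\,d(\lambda-\lambda')|:\|G\|_{C^\alpha}\le1\}$. Form the two empirical marginals of the last $\lceil n/2\rceil$ inputs. Let $\tilde\mu$ be $d_\alpha$-nearest to the first among laws whose density has $C^\gamma$ norm at most $M$. Let $\tilde\nu$ be $d_\alpha$-nearest to the second among laws whose density is at most $M$.

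Take three disjoint blocks of $N'=\lfloor N/6\rfloor$ pairs from the first $\lfloor N/2\rfloor$ observations. For an integer $J$, the \emph{$J$-fit} of a block is the least squares fit by a polynomial of degree less than $\beta$ on each of the $J^p$ grid cubes of side $1/J$. We replace the fit by $0$ unless every Gram matrix $N'^{-1}\sum_i\varphi(X^i)\varphi(X^i)^\top$ has its spectrum in $[1/(2M),2M]$. Here $\varphi$ is a Lebesgue-orthonormal basis of these polynomials on a grid cube, extended by zero. Let $\bar f_1,\bar f_2$ be the $\lceil1/b\rceil$-fits of the first two blocks. Let $u\in\HH$ be nearest in sup-norm to the $\lceil1/\rho_*\rceil$-fit of the third.

With $B=B_{\tilde\mu,\tilde\nu}$, we shall estimate the first and last terms of
\begin{equation}\label{eq:expand}
B(f_0,f_0)=2B(u,f_0)-B(u,u)+B(f_0-u,f_0-u).
\end{equation}

\paragraph{Step 2: The linear term.}
A face of $[0,1]^k$ is a product $F=\prod_{j\in\bj}F_j$ with $F_j\in\{\{0\},\{1\},[0,1]\}$. Its codimension $m=m(F)$ is the number of singleton factors. Let $D_F$ differentiate once in each of the other $k-m$ coordinates, and let $\operatorname{sgn}F=(-1)^{\#\{j:F_j\ne\{1\}\}}$. For marginals $\mu,\nu$ such that $\mu$ has density $w$, put
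\begin{align*}
W_g(s,t)&=w(s)\Big\{Dg(s,t)-\int Dg(s,t')\,d\nu(t')\Big\},\\
\Lambda^{g,h}_F(e)&=\operatorname{sgn}F\int_F\int (D_FS_hW_g)\,e\;d\nu(t)\,ds .
\end{align*}
Here $ds$ is Lebesgue measure on $F$, or a unit mass if $F$ is a corner. Using the marginals $\tilde\mu,\tilde\nu$, we estimate $B(u,f_0)$ by
\[
\hat\Lambda=\sum_F\Lambda_F^{u,b}(\hat f_F),\qquad
\hat f_F=\begin{cases}\tilde f&\text{if }\epsilon^{\beta/(\beta+m/q)}\le h_m^\beta,\\ A_{h_m}\bar f_1&\text{otherwise,}\end{cases}
\qquad h_m=N^{-1/(2\beta+m)}.
\]
Thus each face uses the source of information that is more accurate on that face.

\paragraph{Step 3: The quadratic term.}
Let
\begin{equation}\label{eq:zeta}
\zeta=\min\big\{\epsilon^{(\alpha+\kappa)/\beta},\ \rho_*^{\alpha-\kappa}h_*^{\alpha+\kappa}\big\}.
\end{equation}
If the first entry attains the minimum, let $\hat f_1=\hat f_2=\tilde f$. Otherwise let $\hat f_i=A_{h_*}\bar f_i$ for $i=1,2$. The estimator is
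\[
2\hat\Lambda-B(u,u)+B(\hat f_1-u,\hat f_2-u),\quad\text{truncated to }[0,L^2].
\]

When $N=0$ and $q=\infty$, as in Meta-ANOVA, we need neither the restriction $\beta\ge p$ nor a joint density. Section \ref{pf:cor} proves this.

\begin{corollary}\label{cor:bb}
Let $\beta>k$, $N=0$ and $q=\infty$. Over all input distributions for which $\mu$ has a density with $\|w\|_{C^\gamma}\le M$, the minimax mean squared error is of order
\[
\psi^{\min\{\beta,\ 2(\beta-k),\ \beta-k+\gamma\}/\beta}.
\]
It is attained by $\hat I_{\rm pl}$, which uses neither $\psi$ nor $\gamma$. If $\beta\ge2k$ and $\gamma\ge k$, the rate is $\psi$.
\end{corollary}

\subsection{Screening algorithm}\label{sec:screen}

We keep the Apriori-type recursion of \cite{meta} and change its statistics and thresholds. Fix a maximum order $K\le p-1$ and a number $\tau\ge1$. Starting from the family $\mathcal S_1$ of all singletons, let
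\[
\mathcal C_k=\{\bj\in\mathcal S_k:\hat T(\bj)>\tau\lambda_k\},
\]
and let $\mathcal S_{k+1}$ consist of the $(k+1)$-sets all of whose $k$-subsets lie in $\mathcal C_k$. We consider two settings.
\begin{itemize}
\item[(i)] The class is $\MM_{\rm all}$, restricted to input distributions with support $\mathcal X$, and $\beta>K$. We take $\hat T=\hat I_{\rm fd}$ and $\lambda_k=\psi^{1-k/\beta}$.
\item[(ii)] The class is $\MM_{0,q}$, which does not depend on $\bj$, and $\beta\ge p$. Let $B_U$ be the bilinear form with uniform marginals. We take $\hat T=B_U(\tilde f,\tilde f)$ if $N<6$ or $\epsilon\le h_*^\beta$, and $\hat T=B_U(A_{h_*}\bar f_1,A_{h_*}\bar f_2)$ otherwise. We take $\lambda_k=\min\{\psi,N^{-4\beta/(4\beta+p)}\}^{1-k/\beta}$.
\end{itemize}

\begin{theorem}\label{thm:screen}
In either setting, suppose that each score $I(\bj)$ with $1\le|\bj|\le K$ is either zero or at least $\tau^2\lambda_{|\bj|}$. Then, with probability at least $1-C/\tau$,
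\[
\mathcal C_k=\{\bj:|\bj|=k,\ I(\bj)>0\}\qquad\text{for all }k\le K.
\]
Conversely, there is $c>0$ such that, for each such $\bj$, the two worst-case error probabilities of any test of $I(\bj)=0$ against $I(\bj)\ge c\lambda_{|\bj|}$ add up to at least $1/2$.
\end{theorem}

See Section \ref{pf:screen} for the proof. In setting (ii) we have $\lambda_k=r_2$. The corners and the roughness of $w$ therefore make the score harder to estimate, but not harder to detect.

\subsection{Remarks on computation}

One value of $\widehat Df$ takes at most $\lceil\beta-k\rceil2^k$ evaluations of $f$, against $2^k$ in \cite{meta}, and no matrix is inverted. The estimators of Section \ref{sec:density} involve convex projections in function spaces and $p$-dimensional integrals. They establish what is statistically possible, and we do not claim that they are computationally efficient for large $p$.

\section{Comparison of the rates}\label{sec:compare}

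Let $p=10$, $\beta=11$ and $q=\infty$. Let $\psi=n^{-11/16}$, which is the minimax squared sup-norm rate up to a logarithm \cite{stone}. Table \ref{tab} lists the exponents given by the theorems.

\begin{table}[ht]
\centering
\caption{Exponent $a$ in the mean squared error $n^{-a}$, computed from the rate formulas.}\label{tab}
\begin{tabular}{lccc}
\toprule
&$k=1$&$k=3$&$k=6$\\\midrule
Bound \eqref{eq:old} of \cite{meta}&0.172&0.043&0.005\\
Arbitrary inputs&0.625&0.500&0.313\\
Bounded density ($\gamma=0$), $N=n$&0.909&0.727&0.455\\
Smooth density ($\gamma\ge k$), $N=0$&0.688&0.688&0.625\\
Smooth density ($\gamma\ge k$), $N=n$&0.957&0.880&0.741\\\bottomrule
\end{tabular}
\end{table}

A more accurate black-box model, for example one pre-trained on other data, can complement the responses. Take $k=3$, $\gamma=2$ and $\psi=n^{-9/10}$. The minimax rate is $n^{-9/11}$ without responses. It is $n^{-22/25}$ with $n$ responses and an uninformative black-box model ($\psi=1$). With both sources it is $n^{-9/10}$, which is faster than either.

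\section{Conclusion}\label{sec:conclusion}

We have found the minimax rates for estimating and detecting the Meta-ANOVA importance score. The geometric decay of the exponent in \eqref{eq:old} can always be avoided. For regular inputs, the usual cost of differentiation can be reduced or removed as well.

Our constants depend on $p$, and the estimator that uses responses requires the parameters of the class. Theorem \ref{thm:main} assumes $\beta\ge p$, which covers the setting of \cite{meta}. We leave open adaptation, and the rate with responses at lower smoothness.

\appendix
\section{Proofs}

We write $\rms(V)=(\E V^2)^{1/2}$ and $r=r_1+r_2+r_3$.

All lower bounds use $N(0,\sigma^2)$ noise, a deterministic black-box model, and Le Cam's argument. Suppose that two models, or mixtures of models, share the same $f$, that their data laws are within total variation $1/2$, and that their scores differ by $\Delta$. Then the two error probabilities of any test add up to at least $1/2$. Hence every estimator has worst-case mean squared error at least $\Delta^2/16$.

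In these constructions $c>0$ is a small constant, $t_1$ is the first coordinate of $t$, and
\[
\chi(t)=t_1-\tfrac12,\qquad f_*(s,t)=c\,\chi(t)\prod_{j\in\bj}s_j.
\]
Thus $Df_*=c\chi$. The scores of $f_*+e$ and $f_*-e$ differ by $4B_{\mu,\nu}(f_*,e)$.

\subsection{Proof of Theorem \ref{thm:all}}\label{pf:all}

\emph{Upper bound.} We have $\Delta_hf_0(x)=\int_{[0,1]^k}Df_0(x+hv_z)\,dz$, where $v_z=\sum_{j\in\bj}\varsigma_jz_j\mathbf e_j$. Therefore
\[
\widehat Df_0(x)-Df_0(x)=-\int_{[0,1]^k}\sum_{l=0}^R(-1)^l\binom Rl Df_0(x+lhv_z)\,dz .
\]
The integrand is an $R$th difference of a $C^\alpha$ function with $R=\lceil\alpha\rceil$, so it is $O(h^\alpha)$. Also $|\widehat Df-\widehat Df_0|\le2^{R+k}h^{-k}\|f-f_0\|_\infty$. Hence $\eta=\|\widehat Df-Df_0\|_\infty$ satisfies
\begin{equation}\label{eq:eta}
\E\eta^2\lesssim h^{2\alpha}+h^{-2k}\psi\lesssim\psi^{1-k/\beta}.
\end{equation}
Let $I_n=B_{\hat\mu,\hat\nu}(f_0,f_0)\le L^2$. The square root of an averaged variance is a seminorm dominated by the sup-norm, so
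\begin{equation}\label{eq:root}
|\hat I_{\rm fd}^{1/2}-I_n^{1/2}|\le\eta,\qquad|\hat I_{\rm fd}-I_n|\le2L\eta.
\end{equation}
Finally, $I_n$ is the V-statistic with kernel
\begin{equation}\label{eq:kernel}
H(x^1,x^2,x^3)=\tfrac12\{Df_0(s^1,t^2)-Df_0(s^1,t^3)\}^2\in[0,2L^2].
\end{equation}
Its mean at independent inputs is $I$. So $\E(I_n-I)^2\lesssim1/n\le\psi^{1-k/\beta}$.

\emph{Lower bound.} Let the input law be $\mu\otimes\nu$, where $\nu$ is uniform and $\mu=(1-\frac1{4n})\delta_0+\frac1{4n}\mathrm{Unif}[0,1]^k$. It has full support. With $h=\epsilon^{1/\beta}$, let
\begin{equation}\label{eq:sine}
e(s,t)=c\,h^\beta\chi(t)\prod_{j\in\bj}\sin(s_j/h).
\end{equation}
For small $c$ we have $f_*\pm e\in\HH$ and $\|e\|_\infty\le\epsilon$. Thus $f=f_*$ satisfies \eqref{eq:bb} for both functions. With probability at least $3/4$, every input has $s=0$, where $e$ vanishes. The two data laws are therefore within total variation $1/4$. Since
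\[
B_{\mu,\nu}(f_*,e)=\frac{c^2h^\alpha}{12}\int\prod_{j\in\bj}\cos(s_j/h)\,d\mu\ge\frac{c^2h^\alpha}{24},
\]
the minimax risk is at least a constant times $h^{2\alpha}=\psi^{1-k/\beta}$. \qed

\subsection{Auxiliary lemmas}

In one dimension, the kernel of $A_h$ is $h^{-1}\Gamma(x,x+(y-x)/h)$. If $g$ is a polynomial of degree at most $\lceil\beta+\gamma\rceil$, then so is $z\mapsto g(x+h(z-x))$. Integration against $\Gamma(x,\cdot)$ evaluates this polynomial at $z=x$, so $A_hg=g$.

Let $T$ be $A_h$ on $[0,1]^d$ with $d=p$, or let it be $A_{h,\bj}$ or $S_h=A_{h,\bj}+A_{h,\bj}^*-A_{h,\bj}^*A_{h,\bj}$ with $d=k$. The kernel of $T$ is smooth and vanishes for $|x-y|_\infty>2h$. Its derivatives of order $l$ are $O(h^{-d-l})$. Moreover $T$ reproduces every polynomial $P$ of degree at most $\lceil\beta+\gamma\rceil$; for $S_h$ this follows from \eqref{eq:S}. Consequently, for bounded $g$ and multi-indices $|a|\le\beta$,
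\begin{equation}\label{eq:local}
|\partial^aTg(x)-\partial^aP(x)|\lesssim h^{-|a|}\sup_{|y-x|_\infty\le2h}|g(y)-P(y)|.
\end{equation}
Let $\|\cdot\|_F$ be the Lebesgue $L^2$ norm on $F\times[0,1]^{p-k}$.

\begin{lemma}\label{lem:smooth}
Let $0<h\le1$, $|a|<\beta$ and $2\le q\le\infty$, and let $F$ have codimension $m$. Then
\begin{gather}
\|\partial^a(g-A_hg)\|_\infty\lesssim h^{\beta-|a|}\|g\|_{C^\beta},\label{eq:bias}\\
\|A_hg\|_F\lesssim h^{-m/q}\|g\|_q,\qquad\|DA_hg\|_2\lesssim h^{-k}\|g\|_2.\label{eq:op}
\end{gather}
If $\|g\|_{C^\beta}\le2L$, then
\begin{equation}\label{eq:interp}
\begin{gathered}
\|g\|_F\lesssim h^\beta+h^{-m/q}\|g\|_q,\qquad
\|Dg\|_2\lesssim h^\alpha+h^{-k}\|g\|_2,\\
\|\partial^ag\|_\infty\lesssim h^{\beta-|a|}+h^{-|a|}\|g\|_\infty.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:bias}, apply \eqref{eq:local} with the Taylor polynomial of $g$ at $x$. For $q<\infty$, H\"older's inequality gives
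\[
|\partial^aA_hg(x)|^q\lesssim h^{-q|a|-p}\int_{|y-x|_\infty\le2h}|g(y)|^q\,dy.
\]
For fixed $y$, the points of $F\times[0,1]^{p-k}$ within distance $2h$ of $y$ have measure $O(h^{p-m})$. Integrating over this face, or over $\mathcal X$, proves \eqref{eq:op} for $q<\infty$, since the face has measure one and $q\ge2$. For $q=\infty$ use $\|\partial^aA_hg\|_\infty\lesssim h^{-|a|}\|g\|_\infty$. The decomposition $g=(g-A_hg)+A_hg$ now gives \eqref{eq:interp}.
\end{proof}

The next lemma is the main analytic step. Since $D$ has order one in each variable, integration by parts leaves no derivative of $e$ on any face.

\begin{lemma}\label{lem:face}
Let $\mu$ have a density with $\|w\|_{C^\gamma}\le M$, and let $\nu$ be any probability measure. Let $\rho,h\in(0,1]$, $\|g\|_{C^\beta}\le2L$ and $\|g\|_\infty\lesssim\rho^\beta$. Put $\omega=h^\alpha+\rho^\alpha h^\gamma$. For every $e\in C^\beta$,
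\begin{equation}\label{eq:face}
B_{\mu,\nu}(g,e)=\sum_F\Lambda_F^{g,h}(e)+\mathcal R(e),\qquad \mathcal R(e)=\iint(W_g-S_hW_g)\,De\;ds\,d\nu.
\end{equation}
Moreover,
\begin{gather}
\|D_FS_hW_g\|_\infty\lesssim\rho^{(\alpha-k+m)_+}+\omega h^{m-k},\label{eq:weight}\\
\|W_g-S_hW_g\|_\infty\lesssim\omega,\qquad|\mathcal R(e)|\lesssim\omega h^\alpha\|e\|_{C^\beta}.\label{eq:rem}
\end{gather}
\end{lemma}

\begin{proof}
We have $B_{\mu,\nu}(g,e)=\iint W_gDe\,ds\,d\nu$, and $S_hW_g$ is smooth in $s$. One integration by parts in each $s_j$ gives \eqref{eq:face}.

Fix $t$ and write $W_g(\cdot,t)=wG$, where $G=Dg(\cdot,t)-\int Dg(\cdot,t')\,d\nu(t')$. Then $\|G\|_{C^\alpha}\lesssim1$. The last inequality of \eqref{eq:interp}, at scale $\rho$, gives $\|\partial^aG\|_\infty\lesssim\rho^{\alpha-|a|}$ for $|a|<\alpha$.

Fix $s_0$. Let $P$ and $Q$ be the Taylor polynomials at $s_0$ of $G$ and $w$, of degrees $\lceil\alpha\rceil-1$ and $\lceil\gamma\rceil-1$, with $Q=0$ if $\gamma=0$. Within distance $2h$ of $s_0$,
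\[
|wG-PQ|\le|G|\,|w-Q|+|Q|\,|G-P|\lesssim\omega.
\]
By Leibniz's rule, $|D_F(PQ)(s_0)|\lesssim\rho^{(\alpha-k+m)_+}$. Applying \eqref{eq:local} with the polynomial $PQ$ proves \eqref{eq:weight} and the first bound in \eqref{eq:rem}. It also gives $\|(1-A_{h,\bj})W_g\|_\infty\lesssim\omega$.

Similarly, \eqref{eq:local} gives $\|(1-A_{h,\bj})De\|_\infty\lesssim h^\alpha\|e\|_{C^\beta}$. By \eqref{eq:S},
\[
\mathcal R(e)=\iint\{(1-A_{h,\bj})W_g\}\{(1-A_{h,\bj})De\}\,ds\,d\nu,
\]
and the last bound follows.
\end{proof}

\begin{lemma}\label{lem:data}
Consider a model in $\MM_{\gamma,q}$ with $\beta\ge p$ and $N\ge6$. For a large enough $C$, the event $\mathcal G=\{\|u-f_0\|_\infty\le C\rho_*^\beta\}$ has $\PP(\mathcal G^c)\lesssim1/N$. For $i=1,2$, $0<h\le1$ and deterministic $\phi$, the function $\xi_i=A_h(\bar f_i-f_0)$ satisfies
\begin{equation}\label{eq:noise}
\begin{gathered}
\E\Big(\int_{F\times[0,1]^{p-k}}\phi\,\xi_i\Big)^2\lesssim\frac{\|\phi\|_F^2}{Nh^m},\qquad
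\E\langle\phi,D\xi_i\rangle^2\lesssim\frac{\|\phi\|_2^2}{Nh^{2k}},\\
\E\|D\xi_i\|_2^2\lesssim\frac1{Nh^{2k+p}}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Consider a $J$-fit with $J\le\lceil1/b\rceil$, so that $J^p\lesssim N^{1/2}$. The mean of each Gram matrix $\Sigma$ has its spectrum in $[1/M,M]$. Each entry of $\Sigma$ is an average of variables whose size and variance are $O(J^p)$. By Bernstein's inequality, the spectral condition of Step 1 fails with probability at most $CJ^pe^{-cN/J^p}\lesssim1/N$.

Condition on inputs for which the spectral condition holds. The fit is the sum of the fit to $f_0$ and the fit $Z$ to the noise. On each grid cube, $f_0$ is within $O(J^{-\beta})$ of a Taylor polynomial. The cube contains $O(N'J^{-p})$ inputs, because $\Sigma\preceq2M$ and the constants lie in the span of $\varphi$. Least squares is a contraction in the empirical norm. Hence the coefficient vector $\theta$ of the fit to the Taylor remainder has $|\theta|^2\le2M\theta^\top\Sigma\theta\lesssim J^{-2\beta-p}$. As $|\varphi|\lesssim J^{p/2}$, the fit to $f_0$ is uniformly within $O(J^{-\beta})$ of $f_0$.

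The coefficients of $Z$, over all cubes, form a centered vector with covariance at most $2M\sigma^2/N'$ times the identity. Each coefficient is sub-Gaussian with this variance parameter. For $J=\lceil1/\rho_*\rceil$ we have $J^p\lesssim N^{1/4}$ and $N\rho_*^{2\beta}=N^{1/2}$. So the conditional probability that $\|Z\|_\infty>\rho_*^\beta$ is at most
\[
CJ^p\exp(-cN\rho_*^{2\beta}J^{-p})\lesssim1/N.
\]
Projection on $\HH$ at most doubles the error. This proves the claim on $\mathcal G$.

For $J=\lceil1/b\rceil$ we have $J^{-2\beta}\le1/N$. Use Bessel's inequality for $Z$, and $\|f_0\|_2\le L$ when the spectral condition fails. This gives
\[
\E\langle\phi,\bar f_i-f_0\rangle^2\lesssim\|\phi\|_2^2/N\qquad\text{for all }\phi\in L^2(\mathcal X).
\]
The first two bounds of \eqref{eq:noise} follow by taking adjoints in \eqref{eq:op} with $q=2$. For the third, take for $\phi$ the kernel of $DA_h$ at a point $x$, whose squared norm is $O(h^{-2k-p})$, and integrate over $x$.
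\end{proof}

\begin{lemma}\label{lem:marg}
For $g\in\HH$ and any marginals,
\[
|B_{\mu,\nu}(g,g)-B_{\mu',\nu'}(g,g)|\lesssim d_\alpha(\mu,\mu')+d_\alpha(\nu,\nu').
\]
If $\hat\lambda$ is the empirical law of $n'\ge n/2$ independent draws from a law $\lambda$ on $[0,1]^d$, and $d<\beta$, then
\[
\rms\{d_\alpha(\hat\lambda,\lambda)\}\lesssim n^{-1/2}+n^{-\alpha/\beta}\le r_1+r_2 .
\]
\end{lemma}

\begin{proof}
The functions $s\mapsto\Var_\nu\{Dg(s,\cdot)\}$, $t\mapsto Dg(s,t)$ and $t\mapsto Dg(s,t)^2$ have uniformly bounded $C^\alpha$ norms. Changing one marginal at a time proves the first claim.

The chaining bound for H\"older balls \cite{schreuder} states that, uniformly in $\lambda$, the expectation $\E d_\alpha(\hat\lambda,\lambda)$ is $O(n'^{-1/2})$ if $\alpha>d/2$, $O(n'^{-1/2}\log n')$ if $\alpha=d/2$, and $O(n'^{-\alpha/d})$ if $\alpha<d/2$. Since $d<\beta$, each of these is $O(n^{-1/2}+n^{-\alpha/\beta})$. The variance is $O(1/n)$ by the Efron--Stein inequality. Finally, $\psi\ge1/n$ and $N\le n$ give $r_1\ge n^{-1/2}$ and $r_2\ge n^{-\alpha/\beta}$.
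\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: upper bound}\label{pf:upper}

Let $e=\tilde f-f_0$ and $\Theta=1+\|e\|_q/\epsilon$. Then $\|e\|_{C^\beta}\le2L$ and $\|e\|_q\le2\|f-f_0\|_q$, so $\E\Theta^2\le9$. By \eqref{eq:interp} at scale $\epsilon^{1/(\beta+m/q)}$,
\begin{equation}\label{eq:trace}
\|e\|_F\lesssim\Theta\,\epsilon^{\beta/(\beta+m/q)}\le\Theta\,(\epsilon^{1/\beta})^{\beta-m/2}.
\end{equation}
Here we used $\beta^2/(\beta+y)\ge\beta-y$ for $y\ge0$. Every bound below that involves $e$ holds for each realization and is linear in $\Theta$. This is why $f$ need not be independent of the data.

\paragraph{Case 1: $N<6$ or $\psi\le1/N$.}
In this case $r\asymp\epsilon^{\beta/(\beta+k/q)}+\epsilon^{2\alpha/\beta}+\epsilon^{(\alpha+\gamma)/\beta}$. Both $k$ and $p-k$ are less than $\beta$, so Lemma \ref{lem:marg} gives $\rms\{\hat I_{\rm pl}-B_{\mu,\nu}(\tilde f,\tilde f)\}\lesssim r$.

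Next, $B_{\mu,\nu}(\tilde f,\tilde f)-I=B_{\mu,\nu}(\tilde f+f_0,e)$. Apply Lemma \ref{lem:face} with $\rho=1$ and $h=\epsilon^{1/\beta}$, so that $\omega=h^\alpha+h^\gamma$. Since $\nu$ has a bounded density, \eqref{eq:trace} yields
\begin{equation}\label{eq:case1}
|B_{\mu,\nu}(\tilde f+f_0,e)|\lesssim\omega h^\alpha+\sum_F(1+\omega h^{m-k})\|e\|_F
\lesssim\Theta\big\{\epsilon^{\beta/(\beta+k/q)}+\omega h^\alpha\big\}\lesssim\Theta r.
\end{equation}
This settles Case 1.

\paragraph{Case 2: $N\ge6$ and $\psi>1/N$.}
Now $r_1^2\ge1/N$, $r_2\ge b^{2\alpha}$ and $r_3=b^{\alpha+\gamma}$. Because the estimator is truncated, the event $\mathcal G^c$ contributes $O(1/N)$ to the risk. The projections that define $\tilde\mu$ and $\tilde\nu$ at most double the $d_\alpha$ errors. Hence $\rms\{B(f_0,f_0)-I\}\lesssim r$ by Lemma \ref{lem:marg}, where $B=B_{\tilde\mu,\tilde\nu}$.

It remains to treat the two estimated terms of \eqref{eq:expand}. Note that $\bar f_1$, $\bar f_2$ and $(u,\tilde\mu,\tilde\nu)$ are independent. We apply \eqref{eq:noise} conditionally on this triple, which determines $\mathcal G$.

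\emph{The linear term.} Let $\eta_m=\min\{\epsilon^{\beta/(\beta+m/q)},h_m^\beta\}$. Then $\eta_m\le\eta_k=r_1$, and $\eta_m\le h_m^\beta\le b^{\beta-m/2}$. Apply Lemma \ref{lem:face} with $g=u$, $\rho=1$ and $h=b$, so that $\omega=b^\alpha+b^\gamma$. If $\hat f_F=\tilde f$, use \eqref{eq:trace}. Otherwise use \eqref{eq:bias} and \eqref{eq:noise}, noting that $(Nh_m^m)^{-1/2}=h_m^\beta$. In both cases
\[
\rms\{\Lambda_F^{u,b}(\hat f_F-f_0)\}\lesssim(1+\omega b^{m-k})\eta_m\le r_1+\omega b^\alpha.
\]
Also $|\mathcal R(f_0)|\lesssim\omega b^\alpha\le r_2+r_3$. Therefore
\begin{equation}\label{eq:linear}
\rms\{\hat\Lambda-B(u,f_0)\}\lesssim r.
\end{equation}

\emph{The quadratic term.} Let $g=f_0-u$ and $e_i=\hat f_i-f_0$. The error is
\[
B(\hat f_1-u,\hat f_2-u)-B(g,g)=B(g,e_1)+B(g,e_2)+B(e_1,e_2).
\]
Put $h=\epsilon^{1/\beta}$ if Step 3 uses the black-box model, and $h=h_*$ if it uses the responses. In both cases
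\begin{equation}\label{eq:hfacts}
b\le h\le1,\qquad h^{2\alpha}\le\zeta,\qquad\rho_*^{\alpha-\kappa}h^{\alpha+\kappa}\le\zeta.
\end{equation}

We first bound $B(e_1,e_2)$. In the black-box case $e_1=e_2=e$, and we may assume $e\ne0$. Apply \eqref{eq:interp} at scale $\{\|e\|_2/(2L)\}^{1/\beta}\le1$. Since $\alpha+\kappa\le\min(2\alpha,\beta)$,
\[
B(e,e)\lesssim\|De\|_2^2\lesssim\|e\|_2^{2\alpha/\beta}\lesssim\|e\|_2^{(\alpha+\kappa)/\beta}\le\Theta\zeta.
\]
In the response case, $e_i=e_0+\xi_i$ with $e_0=A_hf_0-f_0$. By \eqref{eq:bias}, $\|e_0\|_\infty\lesssim h^\beta$ and $\|De_0\|_\infty\lesssim h^\alpha$. For any $g'$ we can write $B(g',\xi_i)=\langle\phi,D\xi_i\rangle$, where $\phi$ is $W_{g'}$ times the density of $\tilde\nu$ and $\|\phi\|_2\lesssim\|Dg'\|_2$. Use \eqref{eq:noise} with $g'=e_0$, and conditionally on $\xi_1$ with $g'=\xi_1$. Since $N^{-1/2}=h^{\beta+p/4}$, we obtain
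\begin{equation}\label{eq:ee}
\rms\{B(e_1,e_2)\}\lesssim h^{2\alpha}+N^{-1/2}h^{\alpha-k}+N^{-1}h^{-2k-p/2}\lesssim h^{2\alpha}.
\end{equation}
So $\rms\{B(e_1,e_2)\}\lesssim\zeta$ in both cases.

For $B(g,e_i)$, apply Lemma \ref{lem:face} on $\mathcal G$ with $\rho=\rho_*$, so that now $\omega=h^\alpha+\rho_*^\alpha h^\gamma$. In the black-box case, use \eqref{eq:trace} for the faces and the second bound in \eqref{eq:rem} for the remainder. In the response case, use the bounds on $e_0$, the first bound in \eqref{eq:rem}, and \eqref{eq:noise} with $N^{-1/2}\le h^\beta$. Either way,
\[
\rms\{1_{\mathcal G}B(g,e_i)\}\lesssim\omega h^\alpha+\sum_{m=0}^k\big(\rho_*^{(\alpha-k+m)_+}+\omega h^{m-k}\big)h^{\beta-m/2}.
\]
Each term containing $\omega$ is at most $\omega h^\alpha$. For the other terms, write $d=k-m$. We have $(\alpha-d)_+=\alpha-\kappa+(\kappa-d)_+$ and $\rho_*\le h^{1/2}$, so
\[
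\rho_*^{(\alpha-d)_+}h^{\beta-m/2}\le\rho_*^{\alpha-\kappa}\,h^{(\kappa-d)/2}\,h^{\alpha+(k+d)/2}\le\rho_*^{\alpha-\kappa}h^{\alpha+\kappa}.
\]
By \eqref{eq:hfacts}, the error of the quadratic term on $\mathcal G$ has root mean square $O(\zeta+\rho_*^\alpha h^{\alpha+\gamma})$.

\emph{Comparison with $r$.} Write $h=b^\theta$ with $\theta\in[0,1]$. Since $2\theta(1-\theta)\le1/2$,
\[
\rho_*^\alpha h^{\alpha+\gamma}\le b^{2\alpha\theta(1-\theta)}h^{\alpha+\gamma}
=(h^{2\alpha})^{1-\theta}(b^{\alpha+\gamma})^\theta\le\max(\zeta,r_3).
\]
If $\alpha\le k$, then \eqref{eq:zeta} gives $\zeta=r_2$. If $\alpha>k$, put $z=k/\beta<1/2$. The first entry of \eqref{eq:zeta} is then $\epsilon\le\epsilon^{\beta/(\beta+k/q)}$. Because $\beta\ge p$, the second is
\[
\rho_*^{\beta-2k}h_*^\beta\le N^{-(1-2z)/4-2/5}=N^{-(13-10z)/20}\le N^{-1/(2+z)}=N^{-\beta/(2\beta+k)}.
\]
The last inequality holds since $(13-10z)(2+z)-20=(1-2z)(6+5z)\ge0$. So $\zeta\le r_1$ when $\alpha>k$. The error of the quadratic term is thus $O(r)$, and \eqref{eq:linear} completes the proof. \qed

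\subsection{Proof of Theorem \ref{thm:main}: lower bound}\label{pf:lower}

We treat the three terms separately. For $r_1$ and $r_3$ we take $f=f_*$ and $f_0=f_*\pm e$, where
\begin{equation}\label{eq:two}
\|e\|_{C^\beta}\lesssim c,\qquad\|e\|_q\lesssim c\,\epsilon,\qquad N\|e\|_2^2\lesssim c^2.
\end{equation}
For small $c$, both functions lie in $\HH$ and \eqref{eq:bb} holds. The Kullback--Leibler divergence of the two data laws is at most $2MN\|e\|_2^2/\sigma^2$. By Pinsker's inequality, they are within total variation $1/2$ for small $c$.

\emph{The term $r_1$.} Let the inputs be uniform and let $h=r_1^{1/\beta}\le1$. Take a smooth $\phi$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$, and put
\[
e(s,t)=c\,h^\beta\chi(t)\prod_{j\in\bj}\phi(s_j/h).
\]
Since $h^{\beta+k/q}\le\epsilon$ and $Nh^{2\beta+k}\le1$, condition \eqref{eq:two} holds. Moreover $|B_{\mu,\nu}(f_*,e)|=c^2h^\beta/12=c^2r_1/12$.

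\emph{The term $r_3$.} Let $J=\lceil\min(\epsilon,N^{-1/2})^{-1/\beta}\rceil$ and $\theta(s)=2\pi J\sum_{j\in\bj}s_j$. Let the joint input density be $(s,t)\mapsto w(s)$, and take
\[
w(s)=1+cJ^{-\gamma}\cos\{\theta(s)+k\pi/2\},\qquad e(s,t)=cJ^{-\beta}\chi(t)\cos\theta(s).
\]
The density is admissible for small $c$ because $M>1$, and \eqref{eq:two} holds. Since $De=c(2\pi)^kJ^{-\alpha}\chi\cos(\theta+k\pi/2)$,
\[
B_{\mu,\nu}(f_*,e)=c^3(2\pi)^kJ^{-\alpha-\gamma}/24\asymp r_3.
\]

\emph{The term $r_2$.} Let the inputs be uniform, let $f=0$, and let $J=\lceil\min(\epsilon^{1/\beta},N^{-2/(4\beta+p)})^{-1}\rceil$. Take a nonzero $\phi\in C_c^\infty(0,1)$ with integral zero, and put $\Phi(x)=\prod_{j\le p}\phi(x_j)$. We compare $f_0=0$ with the uniform mixture of the functions
\[
f_\vartheta(x)=cJ^{-\beta}\sum_{z\in\{0,\dots,J-1\}^p}\vartheta_z\Phi(Jx-z),\qquad\vartheta_z\in\{-1,1\}.
\]
For small $c$, each $f_\vartheta$ lies in $\HH$ and has $\|f_\vartheta\|_\infty\le\epsilon$. Since $\int Df_\vartheta\,dt=0$, its score is $c^2J^{-2\alpha}\|D\Phi\|_2^2\asymp r_2$.

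We use $e^y\le1+y+y^2$ for $|y|\le1$, and then $\cosh y\le e^{y^2/2}$. The second moment, under $f_0=0$, of the likelihood ratio of the mixture is
\begin{align*}
\E_{\vartheta,\vartheta'}\Big(\int e^{f_\vartheta f_{\vartheta'}/\sigma^2}dx\Big)^N
&\le\E_{\vartheta,\vartheta'}\exp\Big\{\frac{c^2N\|\Phi\|_2^2}{\sigma^2J^{2\beta+p}}\sum_z\vartheta_z\vartheta_z'+Cc^4NJ^{-4\beta}\Big\}\\
&\le\exp\big\{Cc^4(N^2J^{-4\beta-p}+NJ^{-4\beta})\big\}\le e^{2Cc^4}.
\end{align*}
The last step uses $4\beta\ge p$, and it is trivial if $N=0$. For small $c$ the total variation is at most $1/2$.

The minimax risk is therefore at least a constant times $\max(r_1^2,r_2^2,r_3^2)$. \qed

\subsection{Proof of Corollary \ref{cor:bb}}\label{pf:cor}

For $N=0$ and $q=\infty$, the stated rate is of order $r^2$. When $N=0$, the constructions of Section \ref{pf:lower} work for every $\beta>k$. This proves the lower bound.

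For the upper bound, Lemma \ref{lem:marg} gives
\[
|\hat I_{\rm pl}-I|\lesssim d_\alpha(\hat\mu,\mu)+|B_{\mu,\hat\nu}(\tilde f+f_0,e)|+|B_{\mu,\hat\nu}(f_0,f_0)-I|,
\]
where $e=\tilde f-f_0$. The first term has root mean square $O(r)$, since $k<\beta$. The third is the error of a V-statistic with a bounded kernel, so its root mean square is $O(n^{-1/2})$. Lemma \ref{lem:face} allows an arbitrary second marginal. Hence \eqref{eq:case1} holds for the second term, with $\|e\|_\infty\le\Theta\epsilon$ in place of $\|e\|_F$. \qed

\subsection{Proof of Theorem \ref{thm:screen}}\label{pf:screen}

Suppose that $I(\mathbf l)=0$. By continuity and full support, $D_{\mathbf l}f_0$ does not depend on $x_{\mathbf l^c}$. So $D_\bj f_0=0$ for every $\bj\supsetneq\mathbf l$. Thus every nonempty subset of a set with positive score has positive score. By induction on $k$, the recursion is correct whenever $\hat T(\bj)>\tau\lambda_{|\bj|}$ is equivalent to $I(\bj)>0$ for all $1\le|\bj|\le K$.

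There are fewer than $2^p$ such sets, so it suffices to bound the error probability for one set by $C/\tau$. We write $\lambda=\lambda_k$, and we may assume that $\tau\ge\max(36,2M^2)$.

\emph{Setting (i).} If $I=0$, then $I_n=0$, and \eqref{eq:root} gives $\hat T\le\eta^2$. By \eqref{eq:eta} and Markov's inequality, $\PP(\hat T>\tau\lambda)\lesssim1/\tau$.

Now let $I\ge\tau^2\lambda$, and let $U_n$ be the U-statistic with kernel \eqref{eq:kernel}. The kernel is nonnegative and $n\ge3$, so $I_n\ge2U_n/9$. Hoeffding's variance bound gives $\Var U_n\le3\E H^2/n\le6L^2I/n$. Since $\lambda\ge1/n$, Chebyshev's inequality gives $\PP(I_n<I/9)\lesssim1/(nI)\le\tau^{-2}$. If $I_n\ge I/9$ and $\hat T\le\tau\lambda$, then \eqref{eq:root} forces $\eta\ge\tau\lambda^{1/2}/6$. By \eqref{eq:eta}, this has probability $O(\tau^{-2})$.

\emph{Setting (ii).} Let $I_U=B_U(f_0,f_0)$. The score is the minimum over functions $a(s)$ of $\iint\{Df_0-a(s)\}^2\,d\mu\,d\nu$, and both marginal densities lie in $[1/M,M]$. Hence $M^{-2}I_U\le I\le M^2I_U$.

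Let $e_1,e_2$ be the errors of the two arguments of $\hat T$. Put $h=\epsilon^{1/\beta}$ if they come from the black-box model, and $h=h_*$ otherwise, so that $h^{2\alpha}\asymp\lambda$. With uniform marginals $\|W_{f_0}\|_2^2=I_U$, and
\[
\hat T-I_U=\langle W_{f_0},De_1+De_2\rangle+B_U(e_1,e_2).
\]
In the black-box case, \eqref{eq:interp} gives $\|De_i\|_2\lesssim\Theta h^\alpha$. In the response case we use \eqref{eq:bias}, \eqref{eq:noise} and \eqref{eq:ee}, whose proof applies to $B_U$. In both cases
\[
\E|\hat T-I_U|\lesssim(I_U\lambda)^{1/2}+\lambda.
\]
If $I=0$, Markov's inequality gives $\PP(\hat T>\tau\lambda)\lesssim1/\tau$. If $I\ge\tau^2\lambda$, then $I_U\ge M^{-2}\tau^2\lambda\ge2\tau\lambda$, and so
\[
\PP(\hat T\le\tau\lambda)\le\PP(|\hat T-I_U|\ge I_U/2)\lesssim1/\tau.
\]

\emph{Converse.} In setting (i), take the input law of Section \ref{pf:all} and $f=0$. Compare $f_0=0$ with the function \eqref{eq:sine}, whose score is at least $c^2\psi^{1-k/\beta}/16$. The data laws are within total variation $1/4$. In setting (ii) we have $\lambda=r_2$, and the random-sign construction of Section \ref{pf:lower} proves the claim. \qed

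\end{document}
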